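# Non-conservative inference for social network formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasy, Linos and Mobasseri (2026) estimate causal effects on tie formation from the random placement of new hires within offices. Their normal approximation is scaled by an unknown standard deviation, and their standard errors rely on comparing offices. We determine how conservative standard errors must be in this setting. For every design, a semidefinite program and an explicit additive term give the smallest worst-case bias of any conservative variance estimator, up to universal constants. We also extend their Berry–Esseen bound to the studentized estimator. Under overlap and non-degeneracy, this yields intervals whose coverage falls short of the nominal level by $O(m^{-1/2})$, for $m$ hires in any number of offices, including one. For pair-specific treatments such as indirect ties, the intervals can be asymptotically exact under unrestricted effect heterogeneity. We characterize when this is possible, provided that jointly observable potential outcomes are observed together sufficiently often.

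## 1 Introduction

Whether a shared contact causes two people to connect is hard to learn from observational data. Kasy, Linos and Mobasseri (2026), henceforth KLM, answer this question using the random assignment of new hires to teams. They hold individuals and potential outcomes fixed and allow effects to differ across all pairs.

Their confidence intervals rest on two results. Their Proposition 4 is a Berry–Esseen bound for the estimator divided by its true standard deviation $\sigma$. Their Proposition 5 shows that the dispersion of estimates across offices is at least $\sigma^2$ in expectation. This paper strengthens both.

**Methodological challenges.** The two results do not by themselves bound the coverage error of a feasible interval, because neither controls the noise in the standard error. That standard error is undefined for a single office. With $N$ offices and a binary treatment, the worst-case bias of the variance estimator is at least $1/N$, however large the offices are.

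Some bias is unavoidable, since $\sigma^2$ involves potential outcomes that are never observed together (Neyman, 1923). In a conventional experiment the unavoidable bias has the same order as $\sigma^2$. The question is whether this is also true for networks.

**Our approach to identification and inference.** A new hire has many potential partners and is typically treated with respect to only some of them. The covariance between the effects for two different partners can therefore be identified, even though the variance of the effect for one partner cannot. When there are many partners, the identified terms can account for nearly all of $\sigma^2$. We obtain three results.

1. We define a computable design constant $\Psi$. The smallest worst-case bias among *all* conservative variance estimators lies between $\Psi/23$ and $2\Psi$ (Proposition 1). This needs no assumptions beyond those of KLM.
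2. The Berry–Esseen bound continues to hold after studentization, with one additional term (Proposition 2). This gives finite-sample bounds on coverage for any configuration of offices (Proposition 3).
3. Valid intervals can be asymptotically as short as if $\sigma$ were known. We give a sufficient condition and a necessary condition for this, and show that they coincide under pairwise overlap (Proposition 4).

**Literature.** Robins (1988) and Aronow, Green and Lee (2014) sharpen Neyman's bound for conventional experiments. KLM build on Mukerjee, Dasgupta and Rubin (2018). Bai et al. (2026) prove minimax results within a class of estimators that compare strata. Park and Wager (2026) and Klosin and Roth (2026) propose conservative estimators for complex designs.

The closest work on variance bounds is Harshaw, Middleton and Sävje (2021), who optimize over quadratic bounds by adding a positive semidefinite slack matrix. Our estimators are of this kind, and our closed-form estimator uses the Young's inequality device of Aronow and Samii (2017). Our contribution here is a matching lower bound for binary outcomes that covers every estimator, quadratic or not. It adapts Krivine's (1979) proof of Grothendieck's inequality; see also Alon and Naor (2006).

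The idea that repeated treatments reveal covariances of effects is known from crossover and repeated-measures experiments (Senn, 2016; arXiv:2612.31006). Harshaw et al. (2023) obtain unbiased variance estimates in bipartite experiments under a linear response model.

For normal approximation we use Tian, Yang and Ding (2025), who extend Bolthausen (1984) to stratified permutations. Bolthausen and Götze (1993) and Bloznelis (1999) treat nonlinear and studentized sampling statistics without stratification. Our proof combines the randomized concentration method of Chen and Shao (2007) with the exchangeable-pair argument of Chen and Fang (2015).

**Roadmap.** Section 2 describes the design. Section 3 states the results and gives examples. The proofs are in Appendix A.

## 2 Setup

We observe networks $A^1$ and $A^2=f(A^1)$. Probabilities condition on $f$ unless stated otherwise.

### 2.1 Formal assumptions

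New hires are divided into $N\ge1$ offices $\mathcal I_o$ of sizes $m_o\ge2$, with $m=\sum_o m_o$. Office $o$ has a set $\mathcal J_o$ of $J_o$ potential partners, none of whom is a new hire.

**Assumption 1 (Design).**

1. *Randomization.* Office $o$ has $m_o$ positions in a fixed network, also indexed by $\mathcal I_o$. The network $A^1$ places hire $\pi(s)$ in position $s$, where $\pi$ is uniform over the permutations that preserve offices.
2. *Treatment.* There are fixed values $d_{sj}$ such that $D_{\pi(s)j}=d_{sj}$ for $s\in\mathcal I_o$ and $j\in\mathcal J_o$.
3. *Exclusion restriction.* There are fixed $Y_{ij}^d\in\{0,1\}$ such that $A^2_{ij}=Y_{ij}^{D_{ij}}$ for $i\in\mathcal I_o$ and $j\in\mathcal J_o$.

This is the setting of KLM's Propositions 4 and 5, with tie formation as the outcome. Every binary array of potential outcomes arises from some $f$, for instance by setting all other ties in $A^2$ to zero.

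**Cells.** A *cell* of office $o$ is a pair $a=(j,d)$, where $j\in\mathcal J_o$ and $d$ occurs among the $d_{sj}$. Define
$$
\mathcal S_a=\{s\in\mathcal I_o:d_{sj}=d\},\qquad n_a=|\mathcal S_a|,\qquad n_{ab}=|\mathcal S_a\cap\mathcal S_b|.
$$
These counts are observed and do not depend on $\pi$. Pairs $(a,b)$ are always ordered pairs of cells in the same office. A pair is *hidden* if $n_{ab}=0$.

Let $y_i$ be the vector with entries $y_{ia}=Y_{ij}^d$. Let $\bar y$ and $\Sigma_o$ be the mean and covariance matrix of these vectors within office $o$, where the covariance has divisor $m_o-1$. We observe $Z_{sa}=y_{\pi(s)a}$ whenever $s\in\mathcal S_a$. We omit office subscripts from matrix entries.

### 2.2 Estimators as weighted cell means

For fixed weights $c_a$, consider
$$
\widehat\gamma=\sum_o\sum_a\frac{c_a}{n_a}\sum_{s\in\mathcal S_a}Z_{sa},\qquad \gamma=\sum_o\sum_a c_a\bar y_a .
$$
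Any linear contrast $e$ of KLM's within-regression estimator has this form, with
$$
c_{(j,d)}=\frac{m_o}{mJ_o}\,n_{(j,d)}\,e^\top\Big(\sum_s d_{sj}d_{sj}^\top\Big)^{-1}d .
$$
So does their inverse probability weighted estimator with treatment support $\mathcal D$, where $c_{(j,d)}=\frac{m_o}{mJ_o}e^\top(\sum_{u\in\mathcal D}uu^\top)^{-1}d$. For the effect of a binary treatment, both give $c_{(j,1)}=-c_{(j,0)}=m_o/(mJ_o)$.

Write $\langle A,B\rangle=\sum_{a,b}A_{ab}B_{ab}$.

**Lemma 1 (Variance).** *Under Assumption 1, $E[\widehat\gamma]=\gamma$ and*
$$
\sigma^2=\operatorname{Var}(\widehat\gamma)=\sum_o\langle\Omega_o,\Sigma_o\rangle,\qquad 
\Omega_{ab}=c_ac_b\Big(\frac{n_{ab}}{n_an_b}-\frac1{m_o}\Big).
$$
*Each $\Omega_o$ is positive semidefinite.*

The next assumption is used only in Propositions 3 and 4. For a binary treatment, its first part holds with $M=2$.

**Assumption 2 (Overlap).** There are $M<\infty$ and $\epsilon\in(0,1]$ such that, in every office, $\sum_a|c_a|\le Mm_o/m$ and $n_a\ge\epsilon m_o$ for all cells $a$.

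## 3 Identification, estimation, and inference

We first determine how well $\sigma^2$ can be bounded, and then turn to confidence intervals.

### 3.1 Identification and estimation of the variance

For a pair that is not hidden and has $n_an_b>1$, define
$$
\widehat\Sigma_{ab}=\frac1{n_{ab}}\sum_{s\in\mathcal S_a\cap\mathcal S_b}Z_{sa}Z_{sb}-\frac1{n_an_b-n_{ab}}\sum_{\substack{s\in\mathcal S_a,\ t\in\mathcal S_b\\ s\ne t}}Z_{sa}Z_{tb}.
$$
The remaining non-hidden pairs have both cells in one of the sets $\mathcal K_s=\{a:\mathcal S_a=\{s\}\}$. For these, put $\widehat\Sigma_{ab}=\frac{m_o}{m_o-1}Z_{sa}Z_{sb}$. Their total weight in office $o$ is
$$
\lambda_o=\sum_{s\in\mathcal I_o}\Big(\sum_{a\in\mathcal K_s}|c_a|\Big)^2 .
$$

Call $Q_o\succeq0$ a *slack matrix* if $\Omega_o+Q_o$ vanishes on hidden pairs. Given a slack matrix for each office, define
$$
\widehat V_Q=\sum_o\sum_{(a,b):\,n_{ab}>0}(\Omega_{ab}+Q_{ab})\widehat\Sigma_{ab}.
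$$

**Lemma 2 (Bias).** *Under Assumption 1, if $Q_o\preceq\Lambda_o$ for diagonal matrices $\Lambda_o$, then for every $f$,*
$$
0\le E[\widehat V_Q]-\sigma^2\le\sum_o(2\operatorname{tr}\Lambda_o+\lambda_o).
$$

The choice $Q_o=cc^\top/m_o$ gives the analog of Neyman's estimator. To find a better choice, we ask how far two covariance structures can differ while agreeing on all observable entries. For office $o$, define
$$
\kappa_o=\max\big\{c^\top(X-\tilde X)c:\ X,\tilde X\text{ correlation matrices},\ X_{ab}=\tilde X_{ab}\text{ if }n_{ab}>0\big\}.\tag{1}
$$
Appendix A shows by duality that
$$
\kappa_o=\min\big\{\operatorname{tr}\Lambda:\ \Lambda\text{ diagonal},\ 0\preceq B\preceq\Lambda,\ B_{ab}=c_ac_b\text{ if }n_{ab}=0\big\}.\tag{2}
$$
Let $\widehat V^*$ be the estimator with slack matrices $B_o/m_o$, where $B_o$ solves (2). Define
$$
\Psi=\sum_o\Big(\frac{\kappa_o}{m_o}+\lambda_o\Big).
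$$

**Lemma 3 (Observationally equivalent populations).** *Under Assumption 1, there are two probability distributions $\nu_0,\nu_1$ over $f$ that induce the same distribution of $(\pi,A^2)$ and satisfy*
$$
E_{\nu_1}[\sigma^2]-E_{\nu_0}[\sigma^2]\ge\Psi/23 .
$$
*Under each of them, either the vectors $y_i$ are independent or $\sigma^2=0$ almost surely.*

**Proposition 1 (Unavoidable bias).** *Suppose that Assumption 1 holds.*

1. *For every $f$, $\ 0\le E[\widehat V^*\mid f]-\sigma^2\le2\Psi$.*
2. *Let $\widehat V$ be any function of the data such that $E[\widehat V\mid f]\ge\sigma^2$ for every $f$. Then*
$$
\max_f\big(E[\widehat V\mid f]-\sigma^2\big)\ge\Psi/23 .
$$

Two elementary bounds help to interpret $\kappa_o$. Suppose that $\mathcal U$ and $\mathcal V$ are sets of cells and that every pair in $\mathcal U\times\mathcal V$ is hidden. Then
$$
4\sum_{a\in\mathcal U}|c_a|\sum_{b\in\mathcal V}|c_b|\ \le\ \kappa_o\ \le\ \min\Big\{\Big(\sum_a|c_a|\Big)^2,\ 2\sum_{n_{ab}=0}|c_ac_b|\Big\}.\tag{3}
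$$

For comparison, let $\gamma_o$ be the office-level effects. KLM's variance estimator has bias $\frac N{N-1}\sum_o(\frac{m_o}m\gamma_o-\frac\gamma N)^2$. For a binary treatment, averaging over independent signs $\gamma_o=\pm1$ shows that its worst-case bias is at least $\sum_o(m_o/m)^2\ge1/N$. By (3), the bias of $\widehat V^*$ is at most $8/m$ whenever all $n_a\ge2$. In Section 3.3 it is of order $1/(m\min_oJ_o)$.

### 3.2 Inference

**Approximate normality after studentization.** For $s,i\in\mathcal I_o$, let $g_{si}=\sum_{a:\,s\in\mathcal S_a}c_ay_{ia}/n_a$, so that $\widehat\gamma=\sum_sg_{s\pi(s)}$. *Double centering* an array means subtracting its row and column means and adding back its overall mean, within each office. Let $x$ be the doubly centered version of $g/\sigma$, and put
$$
L=L(x)=\sum_o\frac1{m_o}\sum_{s,i\in\mathcal I_o}|x_{si}|^3 .
$$

Let $\tau$ range over transpositions of two positions in the same office $o$, and put $q_\tau=1/m_o$. For a function $F$ of $\pi$, write $F^\tau(\pi)=F(\pi\circ\tau)$ and
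$$
\Gamma(F)=\frac12\sum_\tau q_\tau E\big[(F-F^\tau)^2\big].
$$
This measures the sensitivity of $F$ to two hires trading places.

**Proposition 2 (Studentized Berry–Esseen bound).** *Suppose that Assumption 1 holds and $\sigma>0$. Let $\widehat V$ be any function of $\pi$ with mean $v>0$. Let $T=(\widehat\gamma-\gamma)/\widehat V^{1/2}$, defined arbitrarily when $\widehat V\le0$. For a universal constant $C$,*
$$
\sup_{t\in\mathbb R}\Big|P(T\le t)-\Phi\Big(\frac{t\sqrt v}{\sigma}\Big)\Big|\le C\Big(L+\frac{\sqrt{\Gamma(\widehat V)}}{v}\Big).
$$

The array $g$ is $m_o/m$ times KLM's $\tilde G$ or $\tilde B$, and double centering increases sums of absolute cubes by a factor of at most 64. KLM's Proposition 4 is therefore the case $\widehat V=\sigma^2$. Proposition 2 also applies to their own variance estimator.

**Confidence intervals.** Program (2) controls bias but not noise. For intervals we therefore use an estimator that avoids rarely observed pairs. Under Assumption 2, define
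$$
\mathcal B_o=\{(a,b):n_{ab}<\epsilon m_o\},\qquad \omega_a=\sum_{b:\,(a,b)\in\mathcal B_o}|\Omega_{ab}|,
$$
$$
\widehat V_\epsilon=\sum_o\Big[\sum_{(a,b)\notin\mathcal B_o}\Omega_{ab}\widehat\Sigma_{ab}+\sum_a\omega_a\widehat\Sigma_{aa}\Big],\qquad 
\Delta=\sum_o\Big[\sum_{(a,b)\in\mathcal B_o}|\Omega_{ab}|+\lambda_o\Big].
$$
Like $\Psi$, the constant $\Delta$ can be computed from the initial network. For $\alpha\in(0,1)$, let $z=\Phi^{-1}(1-\alpha/2)$ and
$$
CI=\widehat\gamma\pm z\sqrt{\max(\widehat V_\epsilon,0)}.
$$

**Proposition 3 (Coverage).** *Under Assumptions 1 and 2, for every $f$,*
$$
0\le E[\widehat V_\epsilon]-\sigma^2\le4\Delta,\qquad \operatorname{Var}(\widehat V_\epsilon)^{1/2}\le\frac{5M^2}{\epsilon^2m^{3/2}} .
$$
*If $\sigma>0$ and $\rho=M^2/(\epsilon^2m^{3/2}\sigma^2)$, then for a universal constant $C$,*
$$
-C\rho\ \le\ P(\gamma\in CI)-(1-\alpha)\ \le\ C\rho+\frac{\Delta}{\sigma^2}.
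$$

Suppose that $M$ and $\epsilon$ are fixed and $m\sigma^2$ is bounded away from zero. Then undercoverage is $O(m^{-1/2})$ and overcoverage is $O(m^{-1/2}+m\Delta)$. These bounds place no restriction on the number of offices or on effect heterogeneity.

**When conservativeness can be avoided.** Consider a sequence of designs with $m\to\infty$, and let $\widehat h$ be any function of the data. Call $\widehat\gamma\pm\widehat h$ an *oracle interval* if, for every $\eta>0$,
$$
\sup_fP\big(\widehat h>z\sigma+\eta/\sqrt m\mid f\big)\to0
\quad\text{and}\quad
\liminf\ \inf_{f:\,m\sigma^2\ge\eta}P\big(|\widehat\gamma-\gamma|\le\widehat h\mid f\big)\ge1-\alpha .
$$
An infimum over the empty set is taken to be one. An oracle interval is valid, and to first order it is no longer than the interval based on the true $\sigma$.

**Proposition 4 (Existence of oracle intervals).** *Suppose that Assumptions 1 and 2 hold along the sequence, with fixed $M$ and $\epsilon$.*

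1. *If $m\Delta\to0$, then $CI$ is an oracle interval. Its coverage converges to $1-\alpha$ uniformly over $\{f:m\sigma^2\ge\eta\}$, for every $\eta>0$.*
2. *If any oracle interval exists, then $m\Psi\to0$.*
3. *Suppose also that pairwise overlap holds: every pair has $n_{ab}=0$ or $n_{ab}\ge\epsilon m_o$. Then an oracle interval exists if and only if $m\Delta\to0$.*

The criterion in part 3 is simple for a binary treatment with all $n_a\ge2$. Let $\delta_o$ be the fraction of pairs of cells in office $o$ that are hidden. Then $m\Delta=4\sum_o(m_o/m)\delta_o$. Oracle intervals thus exist exactly when the average fraction of hidden pairs tends to zero.

### 3.3 Examples of network characteristics

All treatments in this subsection are binary.

**Network degree and local density.** These treatments do not vary with $j$, so every pair of a treated cell and an untreated cell is hidden. By (3), $m\Psi\ge4$. Under Assumption 2 no oracle interval exists, just as in a conventional experiment.

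**Indirect ties.** Suppose that, for any two distinct partners, each of the four treatment combinations occurs in at least $\epsilon m_o$ positions. Then $\lambda_o=0$, and $\mathcal B_o$ contains only the $2J_o$ pairs of opposite cells for the same partner. With $J=\min_oJ_o$, we obtain $m\Delta\le2/J$ and $m\Psi\le4/J$. If $m\sigma^2$ is bounded away from zero, then
$$
P(\gamma\in CI)=1-\alpha+O(m^{-1/2}+J^{-1}).
$$
More generally, suppose that Assumption 2 holds, that all $n_a\ge2$, and that each partner fails the four-combination condition with at most $k$ partners, counting itself. Then $m\Delta\le4k/(\epsilon J)$.

**The size of the gain.** Take one office, and let $m,J\to\infty$ with $\log J=o(m)$. Fix $\beta\in(0,\frac12)$. Generate the fixed table $(d_{sj})$ by independent Bernoulli draws, with probability $\frac12-\beta$ for half of the positions and $\frac12+\beta$ for the rest. Any binary table can represent indirect ties, by giving each position its own teammate. By Hoeffding's inequality, the four-combination condition holds with probability tending to one for $\epsilon=(\frac12-\beta)^2/2$.

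Let $Y^0_{ij}=0$. Let $Y^1_{ij}=1$ for half of the hires and $Y^1_{ij}=0$ for the others. With $h_s=J^{-1}\sum_jd_{sj}/n_{(j,1)}$, Lemma 1 gives
$$
\sigma^2=\frac{m}{4(m-1)}\sum_s(h_s-1/m)^2 .
$$
The values $mh_s$ approach $1\pm2\beta$ in empirical mean square, so $m\sigma^2\to\beta^2$ in probability over the table. Neyman's slack adds $1/(4(m-1))$ to the variance. His bound therefore exceeds $\sigma^2$ by the limiting factor $1+1/(4\beta^2)$, while $\widehat V_\epsilon/\sigma^2\to1$. The factor equals 10 at $\beta=1/6$ and is unbounded as $\beta\to0$.

**Scope.** Oracle intervals require large offices. If all $m_o\le\bar m$, then in each office a fraction $2^{-\bar m}$ or more of the partners share a treatment column, and (3) gives $m\Psi\ge4^{1-\bar m}$. KLM's offices average about six hires, so Propositions 1 and 2 are the results most relevant to their data. The optimality in Proposition 1 concerns the worst case over $f$, and KLM's estimator can have smaller bias for a particular $f$. Without pairwise overlap, we do not settle designs for which $m\Psi\to0$ but $m\Delta\not\to0$.

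## Appendix A: Proofs

The letter $C$ denotes universal constants.

### A.1 Variance estimation

**Proof of Lemma 1.** Fix an office. Let $w_s$ have entries $c_a\mathbf 1(s\in\mathcal S_a)/n_a$, so that $\sum_sw_s=c$. The office contributes $\sum_sw_s^\top y_{\pi(s)}$ to $\widehat\gamma$. We have
$$
E[y_{\pi(s)}]=\bar y,\qquad \operatorname{Cov}(y_{\pi(s)},y_{\pi(t)})=\big(\mathbf 1(s=t)-1/m_o\big)\Sigma_o .
$$
The contribution therefore has mean $c^\top\bar y$ and variance $\langle\Omega_o,\Sigma_o\rangle$, where
$$
\Omega_o=\sum_sw_sw_s^\top-cc^\top/m_o=\sum_s(w_s-c/m_o)(w_s-c/m_o)^\top .
$$
Offices are independent. ∎

**Proof of Lemma 2.** Expanding the covariance gives
$$
\Sigma_{ab}=\frac1{m_o}\sum_iy_{ia}y_{ib}-\frac1{m_o(m_o-1)}\sum_{i\ne i'}y_{ia}y_{i'b}.\tag{4}
$$
The two averages in $\widehat\Sigma_{ab}$ are unbiased for the two terms in (4). In the exceptional case $a,b\in\mathcal K_s$, we instead have $E[\widehat\Sigma_{ab}]=\Sigma_{ab}+\frac{m_o}{m_o-1}\bar y_a\bar y_b$.

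Let $u_s$ equal $\bar y$ on $\mathcal K_s$ and zero elsewhere. The bias from office $o$ is
$$
\langle Q_o,\Sigma_o\rangle+\frac{m_o}{m_o-1}\sum_su_s^\top(\Omega_o+Q_o)u_s\ \ge0 .
$$
On $\mathcal K_s\times\mathcal K_s$ we have $\Omega_{ab}=c_ac_b(1-1/m_o)$. The terms involving $\Omega_o$ thus sum to $\sum_s(c^\top u_s)^2\le\lambda_o$. Since the sets $\mathcal K_s$ are disjoint, the terms involving $Q_o$ sum to at most
$$
\sum_a\Lambda_{aa}\Big(\Sigma_{aa}+\frac{m_o}{m_o-1}\bar y_a^2\Big)=\sum_a\Lambda_{aa}\frac{\sum_iy_{ia}^2}{m_o-1}\le2\operatorname{tr}\Lambda_o .\qquad∎
$$

**Proof of (2) and (3).** Write the constraints in (1) as $X,\tilde X\succeq0$, $X_{aa}=1$, and $(X-\tilde X)_{ab}=0$ on non-hidden pairs, which include the diagonal. Introduce a diagonal multiplier $\Lambda$ and a symmetric multiplier $B-cc^\top$ supported on non-hidden pairs. The Lagrangian is
$$
\operatorname{tr}\Lambda-\langle\Lambda-B,X\rangle-\langle B,\tilde X\rangle .
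$$
Its supremum over $X,\tilde X\succeq0$ is $\operatorname{tr}\Lambda$ if $0\preceq B\preceq\Lambda$, and is infinite otherwise. The feasible set of (1) is compact and contains the strictly feasible point $X=\tilde X=I$. Slater's theorem gives (2), and both optima are attained.

The upper bounds in (3) hold because correlations lie in $[-1,1]$ and $c^\top\tilde Xc\ge0$. For the lower bound, note that $\mathcal U$ and $\mathcal V$ are disjoint, since $n_{aa}>0$. Let $u_a=\operatorname{sgn}c_a$ on $\mathcal U\cup\mathcal V$, with $\operatorname{sgn}0=1$, and let $u_a=0$ elsewhere. Obtain $\tilde u$ from $u$ by reversing the signs on $\mathcal V$. Complete $uu^\top$ and $\tilde u\tilde u^\top$ with ones on the diagonal. These matrices are feasible in (1) and attain the stated value. ∎

**Proof of Lemma 3.** We give two constructions.

*Hidden pairs.* Fix an office and let $X,\tilde X$ solve (1). Put $F=X+\tilde X$, $H=X-\tilde X$ and $\theta=\frac12\operatorname{arsinh}(1)$. For either sign,
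$$
\begin{pmatrix}F&\pm H\\ \pm H&F\end{pmatrix}
=\begin{pmatrix}1&\pm1\\ \pm1&1\end{pmatrix}\otimes X+\begin{pmatrix}1&\mp1\\ \mp1&1\end{pmatrix}\otimes\tilde X\succeq0 .
$$
By the Schur product theorem, entrywise powers of these matrices are positive semidefinite. For each odd $k$, take the $k$th entrywise power of the matrix with sign $(-1)^{(k-1)/2}$, and sum with weights $\theta^k/k!$. This shows that
$$
\begin{pmatrix}\sinh(\theta F)&\sin(\theta H)\\ \sin(\theta H)&\sinh(\theta F)\end{pmatrix}\succeq0,
$$
where the functions act entrywise. The diagonal entries equal $\sinh(2\theta)=1$.

Let $(G,\tilde G)$ be centered Gaussian with this covariance matrix, and let $(\zeta,\tilde\zeta)$ be its vector of signs. The signs of two standard Gaussians with correlation $r$ have covariance $\arcsin(r)/\arcsin(1)$. Since $|\theta H_{ab}|<1$,
$$
E[\zeta_a\tilde\zeta_b]=\theta_0H_{ab},\qquad \theta_0=\theta/\arcsin(1)>0.28 .
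$$

Define laws $P^+$ and $P^-$ for a binary vector as follows. Given $(\zeta,\tilde\zeta)$, its coordinates are independent Bernoulli variables with means $\frac12+\frac14(\zeta_a\pm\tilde\zeta_a)$. Each coordinate has mean $\frac12$ under both laws. The covariance matrices satisfy $\Sigma^+-\Sigma^-=\theta_0H/4$, including on the diagonal, where both sides vanish.

Under $\nu_0$, draw all $y_i$ independently from their office's $P^+$. Under $\nu_1$, use $P^-$. The matrix $H$ is supported on hidden pairs, where $\Omega_{ab}=-c_ac_b/m_o$. Hence $\langle\Omega_o,H\rangle=-\kappa_o/m_o$, and Lemma 1 gives
$$
E_{\nu_1}[\sigma^2]-E_{\nu_0}[\sigma^2]=\frac{\theta_0}4\sum_o\frac{\kappa_o}{m_o}\ge\frac1{15}\sum_o\frac{\kappa_o}{m_o}.
$$

Now consider the cells observed in a given position. Any two of them have $H_{ab}=0$, so the restrictions of $G$ and $\tilde G$ to these cells are independent. On these cells, $(\zeta,\tilde\zeta)$ therefore has the same law as $(\zeta,-\tilde\zeta)$, and $P^+$ and $P^-$ have the same joint marginal. Since hires are independent, the law of $A^2$ given $\pi$ is the same under $\nu_0$ and $\nu_1$.

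*Cells observed once.* Set $y_{ia}=(1+\chi_{is}\operatorname{sgn}c_a)/2$ for $a\in\mathcal K_s$, and set all other potential outcomes to zero. Under $\nu_1$, the $\chi_{is}$ are independent uniform signs. Under $\nu_0$, let $\chi_{is}=\chi_s$ for independent uniform signs $\chi_s$. In both cases the data reveal one independent uniform sign for each nonempty $\mathcal K_s$. Under $\nu_0$ we have $\sigma^2=0$, whereas
$$
E_{\nu_1}[\sigma^2]=\sum_o\frac14\Big(1-\frac1{m_o}\Big)\lambda_o\ge\frac18\sum_o\lambda_o .
$$

The larger of the two gaps is at least $\Psi/(15+8)$. ∎

**Proof of Proposition 1.** The matrix $B_o/m_o$ is a slack matrix and is dominated by a diagonal matrix of trace $\kappa_o/m_o$. Part 1 follows from Lemma 2. For part 2, Lemma 3 gives
$$
E_{\nu_0}[\widehat V]=E_{\nu_1}[\widehat V]\ge E_{\nu_1}[\sigma^2]\ge E_{\nu_0}[\sigma^2]+\Psi/23 .\qquad∎
$$

### A.2 Approximate normality

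We use two known results.

**(a)** Let $x$ have zero row and column sums within offices, and let $W=\sum_sx_{s\pi(s)}$. Then $E[W]=0$ and $E[W^2]=\sum_o(m_o-1)^{-1}\sum_{s,i}x_{si}^2$. If $E[W^2]=1$, then $\sup_t|P(W\le t)-\Phi(t)|\le CL(x)$. These are Proposition 1 and Theorem 1 of Tian, Yang and Ding (2025).

**(b)** On the permutations of $k\ge2$ objects, the operator $F\mapsto k^{-1}\sum_\tau(F-F^\tau)$ has spectral gap one (Diaconis and Shahshahani, 1981). The gap is preserved under products, so $\operatorname{Var}(F)\le\Gamma(F)$ for every function $F$ of $\pi$.

**Lemma 4 (Randomized concentration).** *In (a), suppose that $E[W^2]=1$ and all $|x_{si}|\le8$. For every function $\vartheta$ of $\pi$ and every $u\in\mathbb R$,*
$$
P\big(|W-u|\le(1+|W|)|\vartheta|\big)\le C\big(L(x)+\|\vartheta\|_2+\Gamma(\vartheta)^{1/2}\big).
$$

**Proof.** We repeatedly use that $(\pi,\pi\circ\tau)$ is an exchangeable pair.

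*Step 1: An identity.* For $\tau=(s\,t)$, let
$$
\xi_\tau=W-W^\tau=x_{s\pi(s)}+x_{t\pi(t)}-x_{s\pi(t)}-x_{t\pi(s)} .
$$
Zero row sums imply $\sum_\tau q_\tau\xi_\tau=W$. Hence, for every $F$,
$$
E[WF]=\frac12\sum_\tau q_\tau E[\xi_\tau(F-F^\tau)].\tag{5}
$$
In particular, $\sum_\tau q_\tau E[\xi_\tau^2]=2$. Put $\ell=\frac14\sum_\tau q_\tau E|\xi_\tau|^3>0$. The absolute cube of a sum of four terms is at most 16 times the sum of their absolute cubes, so $\ell\le8L(x)$.

*Step 2: A variance bound.* For a function $k\ge0$, define
$$
K_k=\frac12\sum_\tau q_\tau k(\xi_\tau),\qquad H_s=\frac1{2m_o}\sum_{t\in\mathcal I_o\setminus\{s\}}k(\xi_{(s\,t)})\quad(s\in\mathcal I_o).
$$
The swap $\tau=(s\,t)$ changes only the terms of $K_k$ that involve $s$ or $t$. Thus $|K_k-K_k^\tau|\le H_s+H_t+H_s^\tau+H_t^\tau$, and its second moment is at most $8E[H_s^2+H_t^2]$. By (b) and Cauchy–Schwarz,
$$
\operatorname{Var}(K_k)\le4\sum_sE[H_s^2]\le2\sum_\tau q_\tau E[k(\xi_\tau)^2].\tag{6}
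$$

Let $K'$ correspond to $k(\xi)=|\xi|\min(|\xi|,\ell)$. Since $k(\xi)\ge\xi^2-|\xi|^3/(4\ell)$, we have $E[K']\ge\frac12$. By (6), $\operatorname{Var}(K')\le4\ell^2$.

Let $K$ correspond to $k(\xi)=\xi^2$. Then $E[K]=1$, and (6) with $|\xi_\tau|\le32$ gives $\|K\|_2\le65$. Taking $F=W^3$ in (5) gives
$$
E[W^4]=\frac12\sum_\tau q_\tau E\big[\xi_\tau^2\big(W^2+WW^\tau+(W^\tau)^2\big)\big]\le3E[KW^2].
$$
By Cauchy–Schwarz, $\|W^2\|_2\le3\|K\|_2\le195$.

*Step 3: Concentration.* Let $U=(1+|W|)|\vartheta|$ and $\mathcal A=\{|W-u|\le U\}$. For $r\ge0$, let $\psi(w,r)$ be $w-u$ clipped to the interval $[-r-\ell,r+\ell]$. This function is nondecreasing in $w$ and 1-Lipschitz in $r$. On $\mathcal A$, the function $\psi(\cdot,U)$ has slope one within distance $\ell$ of $W$. Consequently,
$$
\xi_\tau\big(\psi(W,U)-\psi(W^\tau,U^\tau)\big)\ge\mathbf 1_{\mathcal A}|\xi_\tau|\min(|\xi_\tau|,\ell)-|\xi_\tau||U-U^\tau| .
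$$
Apply (5) with $F=\psi(W,U)$. Its left side is at most $E[|W|U]+\ell$, and $E[K'\mathbf 1_{\mathcal A}]\ge P(\mathcal A)/2-2\ell$. It follows that
$$
P(\mathcal A)\le6\ell+2E[|W|U]+\sum_\tau q_\tau E\big[|\xi_\tau||U-U^\tau|\big].\tag{7}
$$

*Step 4: The remaining terms.* Step 2 gives $E[|W|U]\le C\|\vartheta\|_2$. Moreover,
$$
|U-U^\tau|\le|\xi_\tau||\vartheta^\tau|+(1+|W|)|\vartheta-\vartheta^\tau| .
$$
By exchangeability and Cauchy–Schwarz, the last sum in (7) is therefore at most
$$
2E[K|\vartheta|]+2\big(E[K(1+|W|)^2]\big)^{1/2}\Gamma(\vartheta)^{1/2}\le C\big(\|\vartheta\|_2+\Gamma(\vartheta)^{1/2}\big).\qquad∎
$$

**Proof of Proposition 2.** We may assume $L\le1/8$, since the claim is otherwise trivial. Put
$$
W=\frac{\widehat\gamma-\gamma}{\sigma}=\sum_sx_{s\pi(s)},\qquad R=\frac{\Gamma(\widehat V)^{1/2}}v,\qquad \vartheta=\max(\widehat V/v,\tfrac12)^{-1/2}-1 .
$$
As a function of $\widehat V/v$, the variable $\vartheta$ is $\sqrt2$-Lipschitz and vanishes at one. With (b), this shows that $\|\vartheta\|_2$ and $\Gamma(\vartheta)^{1/2}$ are both at most $\sqrt2R$. Chebyshev's inequality gives $P(\widehat V<v/2)\le\min(1,4R^2)\le2R$.

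Let $u=t\sqrt v/\sigma$. When $\widehat V\ge v/2$, the event $T\le t$ coincides with $W(1+\vartheta)\le u$. Hence, by (a),
$$
|P(T\le t)-\Phi(u)|\le CL+2R+P\big(|W-u|\le|W\vartheta|\big).\tag{8}
$$

To bound the last term, truncate: let $\bar x_{si}=x_{si}\mathbf 1(|x_{si}|\le1)$ and $\bar W=\sum_s\bar x_{s\pi(s)}$. Then $P(W\ne\bar W)\le L$ and $|E[\bar W]|\le L$. Double centering is an orthogonal projection, so (a) gives $\operatorname{Var}(W-\bar W)\le2L\le1/4$. The standard deviation $\bar\sigma$ of $\bar W$ is therefore at least $1/2$.

The variable $W^*=(\bar W-E[\bar W])/\bar\sigma$ is generated by the doubly centered version $x^*$ of $\bar x/\bar\sigma$. Double centering increases each $\ell^p$ norm by a factor of at most four. Thus $|x^*_{si}|\le8$ and $L(x^*)\le512L$.

Let $u^*=(u-E[\bar W])/\bar\sigma$. If $W=\bar W$ and $|W-u|\le|W\vartheta|$, then $|W^*-u^*|\le(1+|W^*|)|\vartheta|$. By Lemma 4, the last term of (8) is at most $C(L+R)$, uniformly in $u$. ∎

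### A.3 Confidence intervals

**Proof of Proposition 3.** By Assumption 2, $\mathcal B_o$ contains no diagonal pair. Let $Q_o$ have diagonal entries $\omega_a$, entries $-\Omega_{ab}$ on $\mathcal B_o$, and zeros elsewhere. Diagonal dominance gives $0\preceq Q_o\preceq2\operatorname{diag}(\omega)$. This is a slack matrix with $\widehat V_Q=\widehat V_\epsilon$, so Lemma 2 gives the bias bound.

Both $n_{ab}/(n_an_b)$ and $1/m_o$ lie in $[0,1/(\epsilon m_o)]$. Hence, in each office,
$$
\sum_{a,b}|\Omega_{ab}|\le\frac{M^2m_o}{\epsilon m^2}.\tag{9}
$$
In particular, $\sigma^2\le M^2/(\epsilon m)$. Also $|g_{si}|\le M/(\epsilon m)$. For $\sigma>0$, the variance formula in (a) then gives
$$
L\le\max_{s,i}|x_{si}|\le\frac{4M}{\epsilon m\sigma}\le4\rho .\tag{10}
$$

A swap changes at most two terms of the first sum in $\widehat\Sigma_{ab}$, and at most $2(n_a+n_b)$ terms of the second. When $n_an_b>1$, we have $n_an_b-n_{ab}\ge n_an_b/2$. The swap therefore changes $\widehat\Sigma_{ab}$ by at most $10/n_{ab}$. This bound also holds when $n_a=n_b=1$.

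Every pair used in $\widehat V_\epsilon$ has $n_{ab}\ge\epsilon m_o$, and the absolute coefficients in office $o$ sum to $\sum_{a,b}|\Omega_{ab}|$. By (9),
$$
|\widehat V_\epsilon-\widehat V_\epsilon^\tau|\le\frac{10M^2}{\epsilon^2m^2}.
$$
Since $\frac12\sum_\tau q_\tau\le m/4$, we obtain $\Gamma(\widehat V_\epsilon)^{1/2}\le5M^2/(\epsilon^2m^{3/2})$. By (b), this proves the variance bound. Since $v=E[\widehat V_\epsilon]\ge\sigma^2$, it also gives $R\le5\rho$.

Put $r=\sqrt v/\sigma\ge1$. By Proposition 2, (10), and $P(\widehat V_\epsilon\le0)\le2R$, the coverage probability is within $C\rho$ of $2\Phi(zr)-1$. Finally, $z\Phi'(z)\le1/4$ implies
$$
0\le2\Phi(zr)-2\Phi(z)\le\frac{r-1}2\le\frac{r^2-1}4\le\frac\Delta{\sigma^2}.\qquad∎
$$

**Proof of Proposition 4.**

*Part 1.* By Proposition 3, $m(\widehat V_\epsilon-\sigma^2)\to0$ in mean square, uniformly in $f$. The length requirement follows from
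$$
\big|\max(\widehat V_\epsilon,0)^{1/2}-\sigma\big|\le|\widehat V_\epsilon-\sigma^2|^{1/2}.
$$
The coverage claim follows directly from Proposition 3.

*Part 2.* Suppose that an oracle interval exists and that $m\Psi$ is bounded away from zero along a subsequence. Take $\nu_0,\nu_1$ from Lemma 3. Since $m\sigma^2\le M^2/\epsilon$, along a further subsequence $E_{\nu_k}[m\sigma^2]\to v_k$ for $k=0,1$, with $v_1>v_0\ge0$.

By (4), changing one vector $y_i$ changes each $\Sigma_{ab}$ in its office by at most $3/m_o$. By (9), it changes $m\sigma^2$ by at most $3M^2/(\epsilon m)$. If the $y_i$ are independent, the Efron–Stein inequality gives $\operatorname{Var}_{\nu_k}(m\sigma^2)=O(1/m)$. Otherwise $\sigma^2=0$. In either case, $m\sigma^2\to v_k$ in $\nu_k$-probability.

Choose $\eta>0$ with $z\sqrt{v_0}+\eta<z\sqrt{v_1}$. Under $\nu_0$, the length requirement implies $P(\sqrt m\,\widehat h>z\sqrt{v_0}+\eta)\to0$. The same holds under $\nu_1$, because the data have the same law.

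By (a) and (10), $\sqrt m(\widehat\gamma-\gamma)$ converges in distribution under $\nu_1$ to a centered normal with variance $v_1$. The average coverage under $\nu_1$ therefore has upper limit at most
$$
2\Phi\Big(\frac{z\sqrt{v_0}+\eta}{\sqrt{v_1}}\Big)-1<1-\alpha .
$$
Since $\nu_1(m\sigma^2\ge v_1/2)\to1$, this contradicts the coverage requirement.

*Part 3.* By parts 1 and 2, it suffices to show that $m\Psi\to0$ implies $m\Delta\to0$. We show that many hidden pairs force a large, entirely hidden rectangle.

Fix an office with $b_o=\sum_a|c_a|>0$; other offices contribute nothing. Define
$$
\mu(a)=|c_a|/b_o,\qquad \mathcal N(a)=\{b:n_{ab}=0\},\qquad \delta_o=\sum_a\mu(a)\mu(\mathcal N(a)).
$$
Suppose that $\delta_o>0$. The set $\mathcal V_0=\{b:\mu(\mathcal N(b))\ge\delta_o/2\}$ has mass at least $\delta_o/2$. For any $\mathcal V\subseteq\mathcal V_0$ of positive mass,
$$
\sum_a\mu(a)\mu(\mathcal N(a)\cap\mathcal V)=\sum_{b\in\mathcal V}\mu(b)\mu(\mathcal N(b))\ge\frac{\delta_o}2\mu(\mathcal V).
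$$
Consequently, the set
$$
\mathcal U(\mathcal V)=\big\{a:\mu(\mathcal N(a)\cap\mathcal V)\ge\tfrac{\delta_o}4\mu(\mathcal V)\big\}
$$
has mass at least $\delta_o/4$.

Start from $\mathcal V_0$ and the empty set of positions $\mathcal T_0$. As long as some $a\in\mathcal U(\mathcal V_k)$ has $|\mathcal S_a\setminus\mathcal T_k|\ge\epsilon m_o$, choose one such $a$ and set
$$
\mathcal T_{k+1}=\mathcal T_k\cup\mathcal S_a,\qquad \mathcal V_{k+1}=\mathcal V_k\cap\mathcal N(a).
$$
At every stage, $\mu(\mathcal V_k)\ge(\delta_o/4)^{k+1}$, and $\mathcal S_b\cap\mathcal T_k=\emptyset$ for all $b\in\mathcal V_k$. Each step adds at least $\epsilon m_o$ positions, so the process stops at some $k\le1/\epsilon$.

At that stage, all $a\in\mathcal U(\mathcal V_k)$ and $b\in\mathcal V_k$ satisfy $n_{ab}\le|\mathcal S_a\setminus\mathcal T_k|<\epsilon m_o$. Pairwise overlap forces $n_{ab}=0$. With $p=2+1/\epsilon$, inequality (3) now gives
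$$
\kappa_o\ge4b_o^2(\delta_o/4)^p .
$$
This bound is trivial when $\delta_o=0$.

Let $u_o=mb_o^2/m_o$, so that $\sum_ou_o\le M^2$ and $\sum_ou_o(\delta_o/4)^p\le m\Psi$. Under pairwise overlap, $\mathcal B_o$ is exactly the set of hidden pairs. By Hölder's inequality,
$$
m\Delta=\sum_ou_o\delta_o+m\sum_o\lambda_o\le4M^{2-2/p}(m\Psi)^{1/p}+m\Psi .
$$
The right side tends to zero with $m\Psi$. ∎
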